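\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\theoremstyle{definition}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\calP}{\mathcal P}
\newcommand{\calG}{\mathcal G}
\newcommand{\calJ}{\mathcal J}
\newcommand{\calF}{\mathcal F}
\newcommand{\calV}{\mathcal V}
\newcommand{\emp}{\operatorname{emp}}
\newcommand{\eps}{\varepsilon}

\title[Simplexes of invariant Gibbs measures]{Classification of simplexes of invariant Gibbs measures for continuous specifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

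\begin{document}

\begin{abstract}
Let $A$ be a finite alphabet and $d\ge1$. We describe all simplexes of shift-invariant Gibbs measures of continuous, strictly positive specifications on $A^{\Z^d}$. Except for the one consisting of the uniform measure, each of them is a closed face of the simplex of invariant measures on which the entropy is continuous and lies strictly between $0$ and $\log|A|$. We prove the converse up to isomorphism. Every such face is carried onto the whole simplex of invariant Gibbs measures of some specification by a single equivariant map. This map induces an affine homeomorphism, is an isomorphism for each measure of the face, and changes an arbitrarily small fraction of the symbols. In particular, every metrizable Choquet simplex occurs, with any continuous affine entropy function taking values in $(0,\log|A|)$. The proof relies on the decomposition of the invariant Kantorovich problem.
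\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Zaev \cite{Zaev} proved that the Kantorovich problem for invariant measures splits along ergodic decompositions. As a result, the invariant Wasserstein distance on a simplex is determined by its values on the boundary. Simplexes of invariant measures are universal: every metrizable Choquet simplex is one of them \cite{Dow}. Dynkin's theory \cite{Dynkin}, on which \cite{Zaev} is built, has another basic class of examples, the simplexes of Gibbs measures. Here we use the invariant Wasserstein geometry to find out which simplexes of this second kind exist.

We first fix the setting. Let $G=\Z^d$ act on $A^G$ by the shifts $S_g$, where $A$ is finite and $|A|\ge 2$. Write $\calP_G(A^G)$ for the simplex of invariant probability measures, with the weak topology, and $h$ for the entropy. The invariant Wasserstein distance for the Hamming cost is Ornstein's distance
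$$
\bar d(\mu,\nu)=\min\bigl\{\pi\{x_0\ne y_0\}\colon\ \pi\in\calP_G(A^G\times A^G),\ \pi_1=\mu,\ \pi_2=\nu\bigr\}.
$$
Here and below $\pi_1,\pi_2$ are the marginals of a plan $\pi$.

By a \textbf{specification} we mean a continuous, strictly positive probability kernel $\gamma(a|y)$, $a\in A$, $y\in A^{G\setminus\{0\}}$. Put
$$
\calG(\gamma)=\bigl\{\nu\in\calP_G(A^G)\colon\ \nu(y_0=a\mid y_{G\setminus\{0\}})=\gamma(a|y)\ \text{a.e., for all }a\bigr\}.
$$
A nonempty set of this form is called a \textbf{Gibbs simplex}, and its extreme points are the pure phases. For example, the planar Ising model at low temperature gives a segment. The Gibbs condition is local and very restrictive, so one may expect it to limit the ways in which phases coexist.

\begin{question}
Which simplexes are Gibbs simplexes, and which dynamical systems can be placed at their points?
\end{question}

The answer is that the only obstructions come from the entropy function.

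\begin{theorem}[Main theorem]\label{main}
Let $A$ and $C$ be finite sets, $|A|\ge2$, and $G=\Z^d$.
\begin{enumerate}
\item Every Gibbs simplex in $\calP_G(A^G)$, other than the one consisting of the uniform Bernoulli measure, is a closed face on which $h$ is continuous and $0<h<\log|A|$.
\item Let $K$ be a nonempty closed face of $\calP_G(C^G)$ on which $h$ is continuous and $0<h<\log|A|$. Then there are a specification $\gamma$ and Borel equivariant maps $T\colon C^G\to A^G$, $T'\colon A^G\to C^G$ such that $T'\circ T=\mathrm{id}$ a.e.\ for every $\mu\in K$, and
$$
T_\#\colon K\longrightarrow\calG(\gamma)
$$
is an affine homeomorphism onto the whole of $\calG(\gamma)$.
\item If $C=A$ and $\eps>0$, then in (2) one can also have $\mu\{(Tx)_0\ne x_0\}<\eps$ for all $\mu\in K$.
\end{enumerate}
\end{theorem}

Thus all phases are prescribed at once, up to isomorphism and together with the topology of the simplex, and no other invariant Gibbs measures appear. By (3), the Gibbs simplex is within $\eps$ of $K$ in the Hausdorff distance of $\bar d$, and distances inside $K$ change by at most $2\eps$. Forgetting the dynamics, we obtain the following statement.

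\begin{theorem}\label{affine}
Let $\Sigma$ be a metrizable Choquet simplex and let $H\colon\Sigma\to(0,\log|A|)$ be continuous and affine. For every $d\ge1$ there is an affine homeomorphism of $\Sigma$ onto a Gibbs simplex in $\calP_G(A^G)$ that carries $H$ to the entropy function.
\end{theorem}

For instance, a chain of two-valued spins can have the Poulsen simplex as its Gibbs simplex. Then every mixed state is a limit of pure phases.

Let us compare this with earlier work. If Gibbs measures are replaced by equilibrium states of arbitrary continuous functions, prescribed coexistence is obtained by the convexity methods of Israel \cite{Israel} and Israel and Phelps \cite{IP}; see \cite{Hedges} for a recent treatment. Such states need not have positive or continuous conditional probabilities. For genuine Gibbs measures, these methods produce various kinds of long-range order \cite{Israel,EM}, but do not identify the whole simplex. Weak density of Gibbs measures is classical \cite{EFS}. Kalikow \cite{Kalikow} used the weak Pinsker property to represent a single transformation by a process with continuous one-sided conditional probabilities on a countable alphabet. The idea of prescribing a system at each point of a simplex comes from Downarowicz's work on minimal models \cite{Dow2}.

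The class of specifications matters. By theorems of Kozlov and Sullivan, ours are generated by an absolutely summable interaction, and also by a shift-invariant variation-summable one. In general one cannot have absolute summability and shift-invariance together \cite{BGMMT}. We make no claim about that smaller class, about the modulus of continuity of $\gamma$, or about non-invariant Gibbs measures.

The proof deforms $K$ in infinitely many small steps. The failure of a measure to be Gibbs is quantified by the Kantorovich transform of the free energy. Because invariant plans decompose, this transform is an \emph{affine} function on the simplex. This is what allows corrections found for separate ergodic measures to be glued together.

Section 2 collects the tools from ergodic theory. Section 3 introduces the transform and shows how to correct one plan. In Section 4 the corrections are selected continuously over the whole face. Theorem \ref{main} is proved in Section 5, and Theorem \ref{affine} in Section 6.

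\section{Preliminaries: faces, entropy and Ornstein theory}

All processes are stationary and indexed by $G$. They are finite-valued, except for $U$ and $U'$, which denote independent i.i.d.\ processes, uniform on $[0,1]$. A factor of a process is its image under a measurable equivariant map. For an equivariant map $T$ we write $\Gamma_T\mu=(\mathrm{id},T)_\#\mu$.

Put $B_n=[-n,n]^d\cap G$. We metrize weak convergence of invariant measures by
$$
r(\mu,\nu)=\sum_{n\ge1}2^{-n}|B_n|^{-1}\|\mu_{B_n}-\nu_{B_n}\|_{TV}.
$$
This metric comes from a norm, and $r\le\bar d\le1$. For a word $y$ on a cube, $\emp(y)$ is the invariant measure on the orbit of its periodic extension.

\begin{lemma}\label{face}
Let $L$ be a closed face of $\calP_G(A^G)$. A probability measure on $\calP_G(A^G)$ with barycenter in $L$ is concentrated on $L$. For every open $\calV\supset L$,
$$
\sup_{\nu\in L}\nu\{\emp(y_{B_n})\notin\calV\}\to0 .
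$$
\end{lemma}
\begin{proof}
Restrict the measure to a small ball around a point of its support and normalize. The barycenter still lies in the face $L$. Since $L$ is closed, the point lies in $L$. For the second claim, take $\nu_n\in L$. Every limit of the laws of $\emp(y_{B_n})$ under $\nu_n$ has its barycenter in $L$, so it is concentrated on $L$.
\end{proof}

Consequently, finitely many disjoint closed faces can be told apart by looking at a finite window, with a uniformly small probability of error.

The conditional entropy $h(Y|Z)=\inf_n H(Y_{B_n}|Z_{B_n})/|B_n|$ is an affine upper semicontinuous (u.s.c.) function of the joint law. It also equals $\lim H(Y_{B_n}|Z)/|B_n|$. By Fano's inequality,
$$
|h(Y|Z)-h(Y'|Z)|\le\omega\bigl(\PP(Y_0\ne Y'_0)\bigr),
$$
where $\omega$ is increasing, $\omega(0+)=0$, and $\omega$ depends only on the alphabet.

An event $E$ is the base of an \textbf{$n$-tower} if the cubes $g+B_n$, over those $g$ at which $E$ occurs, are disjoint. These cubes are the \textbf{tiles}, and they cover a set of density $|B_n|\PP(E)$. By Rokhlin's lemma, a free process has $n$-towers of density arbitrarily close to $1$. An ergodic process of positive entropy is free.

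\begin{lemma}\label{copy}
Let $(X,Y)$ be a process and let $U$ be independent of $X$. There are factors $Y^n$ of $(X,U)$ such that $(X,Y^n)\to(X,Y)$ in law and $h(Y^n|Z)\to h(Y|Z)$ for every finite-valued factor $Z$ of $X$, including the trivial one.
\end{lemma}
\begin{proof}
Use one half of the digits of $U$ to build $n$-towers of density tending to $1$. Use the other half to fill the tiles independently, according to the conditional law of $Y_{B_n}$ given $X_{B_n}$. Put a constant elsewhere. Convergence in law is clear. It extends to $(X,Z,Y^n)$, because the law of $X$ is fixed.

Conditioning on the tower gives $h(Y^n|X)\ge\PP(E)H(Y_{B_n}|X_{B_n})\to h(Y|X)$. By semicontinuity, $h(Y^n|X)\to h(Y|X)$. Finally,
$$
h(Y^n|Z)+h(X|Y^n,Z)=h(X|Z)+h(Y^n|X).
$$
The right side converges to the corresponding quantity for $Y$. Both terms on the left are u.s.c., so each of them converges.
\end{proof}

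We use three known results.

\begin{theorem}\label{known}
\begin{enumerate}
\item Let $X$ be ergodic, $h(X)>0$, $\delta\in(0,1)$ and $\zeta>0$. Then $\sigma(X)=\sigma(Z,V)$, where $Z$ is binary, $\PP(Z_0=1)=\delta$, $0<h(Z)<\zeta$, and $V$ is a nontrivial i.i.d.\ process independent of $Z$.
\item Let $Z$ be ergodic and free. Let $Y$ be a finite-valued factor of the product of $Z$ with an i.i.d.\ process, possibly of infinite entropy. Then $\sigma(Z,Y)=\sigma(Z,V')$ for a finite-valued i.i.d.\ process $V'$ independent of $Z$.
\item For two Bernoulli shifts over $\Z$ of equal finite entropy, graphs of isomorphisms are weakly dense among ergodic joinings.
\end{enumerate}
\end{theorem}

Part (1) is Austin's weak Pinsker theorem \cite[Theorem 15.1]{Austin}, combined with Ornstein's theorem \cite{OW} and the generator theorem with a prescribed distribution \cite{Seward}. Part (2) is Thouvenot's relative factor theorem \cite{Thouvenot}. It passes from $\Z$ to $\Z^d$ by orbit equivalence \cite{RW,DP}; compare \cite[Section 4]{AGTW}. Part (3) is the Burton--Rothstein form of Ornstein's theorem, see \cite{BKS}. We need its relative version.

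\begin{lemma}\label{dense}
Let $(Z,V,V')$ be a process with $Z$ free. Suppose that $V$ and $V'$ are i.i.d., have equal entropy, and are each independent of $Z$. Then there are processes $V^n$ such that $(Z,V^n)$ has the law of $(Z,V')$, $\sigma(Z,V^n)=\sigma(Z,V)$, and $(Z,V,V^n)\to(Z,V,V')$ in law.
\end{lemma}
\begin{proof}
Take $Z$-measurable $n$-towers of density tending to $1$. Split the base into events $E_i$ according to the word $Z_{B_n}$. On each line parallel to the first axis, the occurrences of $E_i$ form an empty or a bi-infinite sequence. Given $Z$, the words of $V$ on the corresponding tiles are i.i.d.

To each such sequence of words apply a fixed isomorphism onto the Bernoulli shift whose letters are distributed as $V'_{B_n}$. By Theorem \ref{known}(3), we can choose it so that the joint law of one input word and its output word is within $1/n$, in total variation, of the law of $(V_{B_n},V'_{B_n})$ given $E_i$. Treat the uncovered sites in the same way, as one-point tiles, using any isomorphism.

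The output $V^n$ has the law of $V'$ given $Z$, and the construction is invertible given $Z$. A fixed window lies inside one tile with probability tending to $1$, which gives the convergence.
\end{proof}

\section{Kantorovich problem with a Gibbs restriction}

A function $f$ on $A^G$ is \textbf{local} if it depends on finitely many coordinates. Let $y^a$ be $y$ with $y_0$ replaced by $a$, and put
$$
\nabla f(y;a,b)=\sum_{g\in G}\bigl(f(S_gy^a)-f(S_gy^b)\bigr),\qquad \|f\|=\max|\nabla f| .
$$
Local functions are the Kantorovich potentials for $\bar d$ (see, e.g., \cite{DT,CCR}):
\begin{equation}\label{KR}
\bar d(\mu,\nu)=\sup\{\mu(u)-\nu(u)\colon\ u\text{ local},\ \|u\|\le1\}.
\end{equation}
The inequality $\ge$ follows by changing symbols one at a time. For the other one, recall that $\bar d$ is the limit of the normalized Kantorovich distances for the Hamming cost on $A^{B_n}$. Take an optimal $1$-Lipschitz function there and divide it by $|B_n|$.

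\begin{definition}
Let $\calG(f,\lambda)$ be the set of invariant measures $\nu$ whose conditional probabilities $q(a)=\nu(y_0=a\mid y_{G\setminus\{0\}})$ satisfy
$$
q(a)\le e^{\nabla f(y;a,b)+\lambda}\,q(b)\quad\text{a.e., for all }a,b\in A .
$$
\end{definition}

It is equivalent to require the same inequalities for the probabilities of the cylinders $[y^a_\Lambda]$ and $[y^b_\Lambda]$, for all finite $\Lambda\ni0$ containing the coordinates on which $\nabla f$ depends. Hence $\calG(f,\lambda)$ is closed and convex. Also $\calG(f',\lambda')\subset\calG(f,\lambda'+\|f-f'\|)$.

Define the free energy, the pressure and the defect by
$$
F_f(\nu)=h(\nu)+\nu(f),\qquad p(f)=\max F_f,\qquad D_f=p(f)-F_f\ge0 .
$$
By \eqref{KR}, $|D_f-D_{f'}|\le\|f-f'\|$. Finally, put
$$
\Delta_{f,\lambda}(\nu)=\inf_{\|u\|\le\lambda}D_{f+u}(\nu),\qquad
F_f^\lambda(\nu)=\max_\sigma\bigl(F_f(\sigma)-\lambda\bar d(\sigma,\nu)\bigr).
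$$

\begin{lemma}\label{transform}
The function $F_f^\lambda$ is affine and u.s.c., and $\Delta_{f,\lambda}=F_f^\lambda-F_f$. Moreover, $\Delta_{f,\lambda}=0$ on $\calG(f,\lambda)$.
\end{lemma}
\begin{proof}
The minimax theorem and \eqref{KR} give
$$
\inf_{\|u\|\le\lambda}\bigl(p(f+u)-\nu(u)\bigr)=\max_\sigma\inf_{\|u\|\le\lambda}\bigl(F_f(\sigma)+\sigma(u)-\nu(u)\bigr)=F_f^\lambda(\nu).
$$
This proves the identity and the semicontinuity.

Next, $F_f^\lambda(\nu)$ is the maximum of the affine functional $F_f(\pi_2)-\lambda\pi\{x_0\neq y_0\}$ over invariant plans with $\pi_1=\nu$. Mixing plans shows that $F_f^\lambda$ is concave. If $\nu=t\nu'+(1-t)\nu''$, then multiplying an optimal plan by the invariant densities $d\nu'/d\nu$ and $d\nu''/d\nu$ splits it into plans over $\nu'$ and $\nu''$. So $F_f^\lambda$ is also convex. This is the decomposition principle of \cite{Zaev}, with the second marginal left free.

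Let $\nu\in\calG(f,\lambda)$ and $f_n=|B_n|^{-1}\log\nu[y_{B_n}]$. Then $\nabla f_n$ is the average of $\log(\nu[y^a_\Lambda]/\nu[y^b_\Lambda])$ over the translates $\Lambda\ni0$ of $B_n$. All these terms are bounded by $\|f\|+\lambda$, and all but $o(|B_n|)$ of them are within $\lambda$ of $\nabla f$. So $\|f_n-f\|\le\lambda+o(1)$. Nonnegativity of relative entropy gives $p(f_n)\le0$, while $F_{f_n}(\nu)\to0$. Thus $D_{f_n}(\nu)\to0$, and rescaling $f_n-f$ proves the last claim.
\end{proof}

The next lemma constructs a sparse error-correcting code for a process of small entropy. It is in the spirit of Kieffer's zero-error stationary codes \cite{Kieffer}, but no channel is fixed in advance.

\begin{lemma}\label{code}
For $\eps,\delta\in(0,1)$ there is $\zeta>0$ such that every ergodic process $Z$ with $0<h(Z)<\zeta$ has a binary factor $w$ with $\PP(w_0=1)\le\delta$ and
$$
h(Z|V)\le\eps\,\PP(w_0\ne V_0)
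$$
for every binary process $V$ jointly stationary with $Z$.
\end{lemma}
\begin{proof}
Put $\Xi_c(w)=\sup_V\bigl(h(Z|V)-c\,\PP(w_0\ne V_0)\bigr)$. Suppose that $0<c<c'\le1$, $0<\rho<1/2$, and
\begin{equation}\label{rho}
(1-\rho)e^{-c'}+\rho\le e^{-c}(1-\rho+\rho e^{-c'}).
\end{equation}
We claim that if $\Xi_c(w)<\rho c'/2$, then there are factors $w^*$ with $\PP(w_0^*\ne w_0)\le2\rho$ and $\Xi_{c'}(w^*)$ arbitrarily small.

The claim implies the lemma. Fix $c_j\uparrow\eps$ and $\rho_j>0$ such that $\sum\rho_j\le\delta/2$ and \eqref{rho} holds for $(c_j,c_{j+1},\rho_j)$. Let $\zeta=\rho_0c_1/2$ and $w^0=0$. The claim gives factors $w^j$ with $\Xi_{c_j}(w^j)<\rho_jc_{j+1}/2$, converging to some $w$. Then $\Xi_\eps(w)\le\Xi_{c_j}(w^j)+\PP(w_0\ne w^j_0)\to0$.

To prove the claim, choose sets $\mathcal W_n$ of words $(z,x)$ on $B_n$ such that $(Z,w)_{B_n}\in\mathcal W_n$ with probability tending to $1$, and the empirical measures of these words tend uniformly to the law of $(Z,w)$. Write $|x-v|$ for the Hamming distance. Then
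\begin{equation}\label{enum}
\limsup_n\frac1{|B_n|}\log\max_v\sum_{(z,x)\in\mathcal W_n}e^{-c|x-v|}\le\Xi_c(w).
\end{equation}
Indeed, for a maximizing $v$, draw $(z,x)$ with probability proportional to its term in the sum. The logarithm of the sum equals $H(z,x)-c\E|x-v|$. Tile $G$ with independent copies of $(z,x,v)$ and shift at random. Every weak limit of these processes has the form $(Z,w,V)$, and \eqref{enum} follows from semicontinuity of conditional entropy.

Now, independently for each word in $\mathcal W_n$, flip each bit of $x$ with probability $\rho$, and call the result $x^*=x^*(z,x)$. By \eqref{rho},
$$
\E e^{-c'|x^*-v|}\le e^{-\rho c'|B_n|/2}e^{-c|x-v|}.
$$
So for large $n$ each sum $\Sigma_v=\sum_{\mathcal W_n}e^{-c'|x^*-v|}$ has mean at most $1$. Its terms are independent and lie in $[0,1]$, whence $\E e^{\Sigma_v}\le e^2$. There are $2^{|B_n|}$ words $v$. Hence $\max_v\Sigma_v\le|B_n|$ with probability tending to $1$.

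Take $Z$-measurable $n$-towers of density tending to $1$. Replace the base $E$ by that translate, by an element of $B_n$, on which words outside $\mathcal W_n$ are least likely, and then delete these words. The density still tends to $1$. Define $w^*$ by replacing $x$ with $x^*$ on every tile. By Markov's inequality, we can fix the flips so that both $\max_v\Sigma_v\le|B_n|$ and $\PP(w_0^*\ne w_0)\le2\rho$ hold.

For any $V$, the Gibbs variational inequality gives
$$
H\bigl((Z,w)_{B_n}\mid V_{B_n};E\bigr)\le c'\,\E\bigl(|w^*_{B_n}-V_{B_n}|\mid E\bigr)+\log|B_n| .
$$
The positions of the tiles and the uncovered symbols of $Z$ have entropy rate $o(1)$. Multiplying by $\PP(E)$, we get $h(Z|V)\le c'\PP(w_0^*\ne V_0)+o(1)$, uniformly in $V$.
\end{proof}

We can now correct one plan. It is essential that $\delta$ below does not depend on the range of $f$.

\begin{proposition}\label{key}
For all $M,\kappa,\lambda,\eta>0$ there is $\delta>0$ with the following property. Let $f$ be local, $\|f\|\le M$. Let $\pi$ be an invariant plan on $C^G\times A^G$ with ergodic first marginal $\xi$, and let $\sigma^\pm\in\calP_G(A^G)$. Suppose that
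$$
D_f(\pi_2),\ D_f(\sigma^\pm),\ |h(\pi_2)-h(\xi)|<\delta,\qquad h(\sigma^-)+\kappa\le h(\xi)\le h(\sigma^+)-\kappa .
$$
Then there is an isomorphism $R$ of $\xi$ onto a measure from $\calG(f,\lambda)$ such that $r(\Gamma_R\xi,\pi)<\eta$. If $\pi=\Gamma_T\xi$, one can also have $\xi\{(Rx)_0\ne(Tx)_0\}<\eta$.
\end{proposition}
\begin{proof}
\emph{Step 1: parameters.} Assume $\lambda,\eta\le1$ and put
$$
\tau=\frac\lambda4,\qquad\theta=\frac{\tau}{40(M+2)},\qquad\alpha=\min\Bigl(\frac\tau{20},\frac{\theta\kappa}8\Bigr),\qquad\delta=\frac{\alpha\eta}{20}.
$$
Fix $a_0\in A$. For $j\in\{0,1,2,3\}$ let
$$
\nabla_j(y;a,b)=\nabla f(y;a,b)+\tau j\,(1_{a=a_0}-1_{b=a_0}).
$$
Let $I_j(y)$ be the interval of values $q(a_0)$ taken by probability vectors $q$ with
\begin{equation}\label{band}
\bigl|\log\bigl(q(a)/q(b)\bigr)-\nabla_j(y;a,b)\bigr|\le\tau/10\quad\text{for all }a,b .
\end{equation}
For such $q$, the number $\log\frac{q(a_0)}{1-q(a_0)}-\tau j$ is within $\tau/10$ of a number depending only on $y$. So for each $y$ the four intervals are at mutual distance at least some $c>0$, which does not depend on $y$. Choose $N$ such that $\nabla f$ depends only on coordinates in $(-N,N)^d$. Fix $0<\eps<c^2N^{-d}/2$.

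Let $X$ have law $\xi$. Write $\sigma(X)=\sigma(Z,V)$ as in Theorem \ref{known}(1), with $h(Z)<\delta$ so small that Lemma \ref{code} gives a factor $w$ for $\eps,\delta$. Put $W=w+2Z$ and $h_*=h(X)-h(Z)$. Then $W$ generates $\sigma(Z)$, and $0\le\tau\E W_0\le2\delta$.

\emph{Step 2: a variational problem.} By Lemma \ref{copy} there is a factor $Y^0$ of $(X,U)$ such that the law of $(X,Y^0)$ is within $\eta/4$ of $\pi$ and satisfies the same assumptions. If $\pi=\Gamma_T\xi$, take $Y^0=TX$. Consider
$$
J(Y)=h(Y|Z)-\theta\,|h(Y|Z)-h_*|+\E f(Y)+\tau\E\bigl(W_01_{Y_0=a_0}\bigr).
$$
This functional is continuous on the space of $A$-valued factors of $(X,U)$, which is complete in the metric $\PP(Y_0\ne Y'_0)$. We have $J\le p(f)+2\delta$ and $J(Y^0)\ge p(f)-3\delta$. Ekeland's principle \cite{Ekeland} gives a factor $Y$ with $\PP(Y_0\ne Y^0_0)\le5\delta/\alpha=\eta/4$ and
\begin{equation}\label{ekeland}
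J(Y')\le J(Y)+\alpha\,\PP(Y'_0\ne Y_0)
\end{equation}
for all factors $Y'$ of $(X,U)$.

Inequality \eqref{ekeland} extends to factors of $(X,U,U')$. To see this, split the binary digits of $U$ into two independent uniform processes, the first of which keeps the first $m$ digits. Substitute them for $U,U'$ in the definition of $Y'$ and let $m\to\infty$. The value of $J(Y')$ does not change, and the factor $Y$ computed from the first process tends to $Y$. By Lemma \ref{copy}, inequality \eqref{ekeland} then holds for \emph{every} $Y'$ jointly stationary with $(X,Y)$.

\emph{Step 3: $h(Y|Z)=h_*$.} Suppose not. Put $\sigma=\sigma^+$ if $h(Y|Z)<h_*$, and $\sigma=\sigma^-$ otherwise. Then $h(\sigma)$ and $h_*$ lie on the same side of $h(Y|Z)$, and $|h(\sigma)-h(Y|Z)|\ge\kappa-\delta\ge\kappa/2$. Let $Y'$ be equal to $Y$ with probability $1-s$, and an independent sample of $\sigma$ with probability $s$. For small $s$,
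$$
\frac{J(Y')-J(Y)}s\ge\frac{\theta\kappa}2+F_f(\sigma)-h(Y|Z)-\E f(Y)-2\delta\ge\frac{\theta\kappa}2-3\delta>\alpha .
$$
This contradicts \eqref{ekeland}.

\emph{Step 4: conditional probabilities.} We adapt the resampling argument of Lanford and Ruelle \cite{LR}. Let $\calF=\sigma(Z,Y_{G\setminus\{0\}})$, and let $q$ be the law of $Y_0$ given $\calF$. Fix $a\ne b$, $t\in(0,1)$, and an event $O\in\calF$ that depends on $Z$ and on finitely many coordinates of $Y$. Let $\Lambda$ be an independent uniform coset of $m\Z^d$, with $m$ large. At each $g\in\Lambda$ where $O$ occurs and $Y_g=b$, change the symbol to $a$ with probability $t$, independently. Call the result $Y'$, and put $q'=q+1_O\,tq(b)(\delta_a-\delta_b)$.

For large $m$, no translate of $f$ depends on two sites of $\Lambda$. Hence the last two terms of $J$ increase in total by $m^{-d}\E\bigl(1_O\,tq(b)\nabla_{W_0}(Y;a,b)\bigr)$. Also $\PP(Y_0'\ne Y_0)=m^{-d}\E(1_O\,tq(b))$.

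To compare entropies, condition on $Z$ and $\Lambda$, and reveal first the symbols outside $\Lambda$, which are common to $Y$ and $Y'$. Each remaining symbol of $Y$ contributes at most $H(Y_0\mid Z,Y_{B_{m-1}\setminus\{0\}})$. Each remaining symbol of $Y'$ contributes at least $\E H(q')$, because the changes at other sites of $\Lambda$ do not look at it. Therefore
$$
h(Y'|Z)-h(Y|Z)\ge m^{-d}\bigl(\E H(q')-\E H(q)-o(1)\bigr),\qquad m\to\infty .
$$
The function $s\mapsto s-\theta|s|$ is increasing and concave. So \eqref{ekeland}, Step 3 and Jensen's inequality give
$$
\E\Bigl(H(q')-H(q)-\theta|H(q')-H(q)|+1_O\,tq(b)\bigl(\nabla_{W_0}(Y;a,b)-\alpha\bigr)\Bigr)\le0 .
$$
As $O$ is arbitrary, the integrand for the sure event $O$ is nonpositive a.s. Let $t\to0$ along a sequence. Entropy has infinite slope at a vanishing coordinate, so $q>0$. With $\ell=\log(q(a)/q(b))$ we then get $\nabla_{W_0}-\ell\le\alpha+\theta|\ell|$. Exchanging $a$ and $b$ gives $|\nabla_{W_0}-\ell|\le\alpha+\theta|\ell|$. Since $|\nabla_{W_0}|\le M+1$, we have $|\ell|\le2(M+2)$.

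Thus $q$ satisfies \eqref{band} with $j=W_0$ and $y=Y$. Averaging over $Z$ shows that the law of $Y$ belongs to $\calG(f,3\tau+\tau/10)\subset\calG(f,\lambda)$.

\emph{Step 5: $Z$ is a factor of $Y$.} Let $(\hat Z,\hat w,\hat W)$ be a copy of $(Z,w,W)$, conditionally independent of it given $Y$. Take a cube $B$ and order the set $\Lambda=B\cap N\Z^d$. For $g\in\Lambda$, let $\calF_g$ be generated by the symbols of $Y$ outside $\Lambda$ and at the earlier sites of $\Lambda$. Let $p_g,\hat p_g,\bar p_g$ be the probabilities of $Y_g=a_0$ given $\calF_g$ and, respectively, $W_B$, $\hat W_B$, or both.

By Step 4, $p_g\in I_{W_g}(S_gY)$ and $\hat p_g\in I_{\hat W_g}(S_gY)$, since each interval is determined by the corresponding conditioning. Pinsker's inequality and the chain rule for mutual information give
\begin{align*}
c^2|\Lambda|\,\PP(W_0\ne\hat W_0)&\le\sum_{g\in\Lambda}\E\bigl(2(\bar p_g-p_g)^2+2(\bar p_g-\hat p_g)^2\bigr)\\
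&\le H(\hat W_B|W_B)+H(W_B|\hat W_B).
\end{align*}
Divide by $|B|$, let $B$ grow, and use Lemma \ref{code}:
$$
c^2N^{-d}\,\PP(W_0\ne\hat W_0)\le2h(Z|\hat w)\le2\eps\,\PP(W_0\ne\hat W_0).
$$
By the choice of $\eps$, we get $W=\hat W$. So $Z=\hat Z$, which means that $Z$ is $Y$-measurable.

\emph{Step 6: the isomorphism.} By Step 5 and Theorem \ref{known}(2), $\sigma(Y)=\sigma(Z,V')$ with $V'$ i.i.d.\ and independent of $Z$. By Step 3, $h(V')=h(V)$. Write $Y=\Theta(Z,V')$, take $V^n$ from Lemma \ref{dense}, and put $Y^n=\Theta(Z,V^n)$. Then $Y^n$ has the law of $Y$, and $\sigma(Y^n)=\sigma(X)$.

The laws of $(Z,V)$ and $(Z,V^n)$ do not depend on $n$. So measurable functions of these pairs can be approximated by local ones, uniformly in $n$. Hence $(X,Y^n)\to(X,Y)$ in law, and likewise $(TX,Y^n)\to(TX,Y)$ if $\pi=\Gamma_T\xi$. For large $n$ the map $R\colon X\mapsto Y^n$ is as required.
\end{proof}

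\section{Continuous selection of transport maps}

Fix a face $K$ as in Theorem \ref{main}(2), and let $h(K)=[h_-,h_+]$. Let $\calJ$ be the compact convex set of invariant plans on $C^G\times A^G$ with first marginal in $K$.

A \textbf{block code} is a continuous equivariant map. Put
$$
d_K(T,T')=\sup_{\mu\in K}\mu\{(Tx)_0\ne(T'x)_0\}.
$$
A \textbf{regular code} is a Borel equivariant map $C^G\to A^G$ that is a $d_K$-limit of block codes. By the Borel--Cantelli lemma, every Cauchy sequence of regular codes converges to a regular code.

For a regular code $T$, the maps $\mu\mapsto\Gamma_T\mu$ on $K$ and $\pi\mapsto\pi\{y_0\ne(Tx)_0\}$ on $\calJ$ are continuous and affine. The image $T_\#K$ is a closed face, because an invariant density with respect to $T_\#\mu$ lifts to an invariant density with respect to $\mu$.

The following lemma is a dynamical counterpart of Lazar's selection theorem for simplexes \cite{Lazar}.

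\begin{lemma}\label{patch}
Let $b$ be a bounded, convex, u.s.c.\ function on $\calJ$. Suppose that every ergodic $\xi\in K$ is the first marginal of a plan with $b<0$. Then there is a block code $\varphi$ such that $b(\Gamma_\varphi\mu)<0$ for all $\mu\in K$.
\end{lemma}
\begin{proof}
Let $\Phi$ range over equivariant maps whose symbol at $0$ depends on finitely many coordinates of $(x,U)$. Denote by $\mu\otimes\Phi$ the law of $(X,\Phi(X,U))$ for $X\sim\mu$. It depends continuously on $\mu$. By Lemma \ref{copy}, such laws are dense among the plans over $\mu$. Hence
$$
\inf_{\pi_1=\mu}b(\pi)=\inf_\Phi b(\mu\otimes\Phi)
$$
is a convex u.s.c.\ function on $K$. By Bauer's maximum principle it is negative everywhere.

By compactness there are finitely many open sets $\calV_i\subset\calP_G(C^G)$ covering $K$, maps $\Phi_i$, and closed balls $\mathcal B_i$ in $\calP_G(C^G\times A^G)$ with two properties. First, $b<0$ on $\mathcal B_i\cap\calJ$. Second, $\mu\otimes\Phi_i$ lies in the concentric ball of half the radius for all $\mu\in\calV_i$.

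Let $x$ be a word on $B_n$ with $\emp(x)\in\calV_i$, and apply $\Phi_i$ to its periodic extension. The output is finitely dependent. So for large $n$, uniformly in $x$, Chebyshev's inequality gives a word $y(x)$ with $\emp(x,y(x))\in\mathcal B_i$. Fix one such word for each $x$ with $\emp(x)\in\bigcup\calV_i$. Define $y(x)$ arbitrarily for the other words.

We next need an $n$-tower with a clopen base and density at least $1-1/n$ for all $\mu\in K$. It comes from the usual marker construction. Fix $N\gg n$. Consider the cylinders on $B_m$ that are disjoint from their shifts by nonzero elements of $B_N$. All measures of $K$ are free, so by Dini's theorem the union of these cylinders has measure tending to $1$ uniformly on $K$ as $m\to\infty$. Go through the cylinders in order, and mark each occurrence that is not within $B_N$ of an earlier mark. The marks have density at most $N^{-d}$, and every occurrence is within $B_N$ of a mark. Truncate the Euclidean Voronoi cell of each mark at radius $\sqrt dN$, and fill its interior with cubes of a grid anchored at the mark. The cells are convex, so only $O(nN^{d-1})$ sites per cell are lost. Taking $N$ and then $m$ large gives the tower.

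Let $\varphi_n$ write $y(x)$ on each tile and a constant elsewhere. Suppose that $b(\Gamma_{\varphi_n}\mu_n)\ge0$ for some $\mu_n\in K$ and infinitely many $n$. Let $Q_n$ be the law, under $\mu_n$, of $\emp(x,y(x))$ for the tile covering $0$, given that $0$ is covered. Along a subsequence, $Q_n\to Q$ and $\Gamma_{\varphi_n}\mu_n$ tends to the barycenter $\pi$ of $Q$. Then $b(\pi)\ge0$.

On the other hand, $Q$ is concentrated on $\calJ$ by Lemma \ref{face}. It vanishes on the open set of plans outside $\bigcup\mathcal B_i$ whose first marginal lies in $\bigcup\calV_i$. So $\pi$ is a convex combination of points of the sets $\mathcal B_i\cap\calJ$. This gives $b(\pi)<0$, a contradiction.
\end{proof}

\begin{definition}
A pair $(f,\lambda)$ is \textbf{admissible} if for some $\lambda_0<\lambda$ there are ergodic $\sigma^\pm\in\calG(f,\lambda_0)$ with $h(\sigma^-)<h_-$ and $h(\sigma^+)>h_+$. A \textbf{solution of level $\lambda'$} is a plan $\pi\in\calJ$ with $\pi_2\in\calG(f,\lambda')$ and $h(\pi_2)=h(\pi_1)$. A regular code $T$ is \textbf{exact} if, for one $\lambda'<\lambda$, all plans $\Gamma_T\mu$, $\mu\in K$, are solutions of level $\lambda'$.
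\end{definition}

For the rest of the section fix an admissible pair and its measures $\sigma^\pm$. All levels are taken in $[\lambda_0,\lambda)$. Every $\mu\in K$ has a solution over it, namely its product with a suitable mixture of $\sigma^\pm$.

\begin{lemma}\label{correct}
Fix levels $\lambda_1<\lambda_2$, a number $\eta>0$, and a compact interval $I\subset(h(\sigma^-),h(\sigma^+))$. There is $\delta>0$ such that the conclusion of Proposition \ref{key}, with $\calG(f,\lambda_2)$ as the target, holds for every plan $\pi$ with ergodic first marginal $\xi$ satisfying
$$
h(\xi)\in I,\qquad\Delta_{f,\lambda_1}(\pi_2)<\delta,\qquad|h(\pi_2)-h(\xi)|<\delta .
$$
\end{lemma}
\begin{proof}
Take $\delta$ from Proposition \ref{key} for $M=\|f\|+\lambda_1$, with $\lambda_2-\lambda_1$ in place of $\lambda$, and with $\kappa$ determined by $I$. By Lemma \ref{transform}, $\Delta_{f,\lambda_1}<\delta/3$ at $(\pi_2+\sigma^++\sigma^-)/3$. So there is $u$ with $\|u\|\le\lambda_1$ such that $D_{f+u}<\delta$ at each of the three measures. Apply the proposition to $f+u$.
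\end{proof}

Unless stated otherwise, we use this lemma with $I=[h_-,h_+]$. Its two smallness assumptions are controlled by the function
\begin{align*}
\beta_{\lambda_1}(\pi)&=\Delta_{f,\lambda_1}(\pi_2)+h_\pi(y|x)+h_\pi(x|y)\\
&=F_f^{\lambda_1}(\pi_2)-\pi_2(f)-h(\pi_1)+2h_\pi(x|y).
\end{align*}
By the first expression, $\beta_{\lambda_1}$ dominates both $\Delta_{f,\lambda_1}(\pi_2)$ and $|h(\pi_2)-h(\pi_1)|$, and it vanishes on graphs that are solutions of level $\lambda_1$. By the second, it is \emph{affine and u.s.c.}\ on $\calJ$. This is where the continuity of $h$ on $K$ enters.

\begin{proposition}\label{select}
Let $b$ be a continuous convex function on $\calJ$, and let $\lambda_1$ be a level. Suppose that over each ergodic $\xi\in K$ there is a solution of level $\lambda_1$ with $b\le0$. Then for every $\eps>0$ there is an exact code $T$ with $b(\Gamma_T\mu)<\eps$ for all $\mu\in K$.
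\end{proposition}
\begin{proof}
Choose levels $\lambda_1<\lambda_2<\dots$ with limit $\lambda_\infty<\lambda$. Choose $\eta>0$ such that $b$ varies by less than $\eps/2$ between plans at distance at most $\eta$. Let $\eta_n=2^{-n}\eta$, and let $\delta_n$ be given by Lemma \ref{correct} for $\lambda_{n+1},\lambda_{n+2},\eta_n$.

By that lemma, each ergodic $\xi\in K$ has an isomorphism whose graph is a solution of level $\lambda_2$ with $b<\eps/2$. Apply Lemma \ref{patch} to $\max(b-\eps/2,\ \beta_{\lambda_2}-\delta_1)$, and call the resulting block code $\varphi_1$.

Suppose that $\beta_{\lambda_{n+1}}(\Gamma_{\varphi_n}\mu)<\delta_n$ on $K$. Lemma \ref{correct} gives, for each ergodic $\xi\in K$, an isomorphism $R_{n,\xi}$ onto a measure from $\calG(f,\lambda_{n+2})$ which differs from $\varphi_n$ at $0$ with probability less than $\eta_n$. Apply Lemma \ref{patch} to
$$
\max\bigl(\pi\{y_0\ne(\varphi_nx)_0\}-\eta_n,\ \beta_{\lambda_{n+2}}(\pi)-\delta_{n+1}\bigr).
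$$
This gives $\varphi_{n+1}$ with $d_K(\varphi_n,\varphi_{n+1})\le\eta_n$, and the induction continues.

The limit $T$ satisfies $d_K(T,\varphi_1)\le\eta$, so $b(\Gamma_T\mu)<\eps$. For ergodic $\xi$, the measure $T_\#\xi$ is the $\bar d$-limit of $(R_{n,\xi})_\#\xi$. It therefore lies in $\calG(f,\lambda_\infty)$ and has entropy $h(\xi)$. Integrating over ergodic components shows that $T$ is exact.
\end{proof}

It remains to make exact codes invertible. This takes two lemmas.

\begin{lemma}\label{extend}
Let $\mu\in K$, and let $R$ be a Borel equivariant map such that $\Gamma_R\mu$ is a solution of some level $\lambda_1$. Then there are exact codes $T$ with $\mu\{(Tx)_0\ne(Rx)_0\}$ arbitrarily small.
\end{lemma}
\begin{proof}
Fix $\eta>0$ and a level $\lambda_2>\lambda_1$, and take $\delta$ from Lemma \ref{correct}. Since $\beta_{\lambda_1}(\Gamma_R\mu)=0$, semicontinuity gives a block code $\varphi$ with
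$$
\mu\{(\varphi x)_0\ne(Rx)_0\}<\eta,\qquad\beta_{\lambda_1}(\Gamma_\varphi\mu)<\eta\delta .
$$
By the Hahn--Banach theorem, the u.s.c.\ affine function $\mu'\mapsto\beta_{\lambda_1}(\Gamma_\varphi\mu')$ on $K$ has a continuous affine majorant $u$ with $u(\mu)<\eta\delta$. Put
$$
b(\pi)=\pi\{y_0\ne(\varphi x)_0\}-\eta-u(\pi_1)/\delta .
$$
Let $\xi\in K$ be ergodic. If $u(\xi)<\delta$, Lemma \ref{correct} gives a solution of level $\lambda_2$ over $\xi$ with $b\le0$. Otherwise every solution over $\xi$ has $b\le0$. Proposition \ref{select} with $\eps=\eta$ gives an exact $T$ with $\mu\{(Tx)_0\ne(Rx)_0\}<4\eta$.
\end{proof}

\begin{lemma}\label{label}
Let $T_1,\dots,T_m$ be exact codes and $\eta\in(0,1)$. There are exact codes $T'_1,\dots,T'_m$ with pairwise disjoint images $(T_j')_\#K$ such that $r(\Gamma_{T'_j}\mu,\Gamma_{T_j}\mu)<\eta$ for all $j$ and all $\mu\in K$.
\end{lemma}
\begin{proof}
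We label the $j$-th code by a small admixture of $\sigma^+$. For $s>0$ and ergodic $\xi\in K$ put
$$
\pi^{j,\xi}=(1-js-t)\,\Gamma_{T_j}\xi+\xi\otimes(js\,\sigma^++t\sigma^-),\qquad t=js\,\frac{h(\sigma^+)-h(\xi)}{h(\xi)-h(\sigma^-)} .
$$
Choose $s$ so small that $js+t\le\eta/2$ for all $j$ and $\xi$. These plans are solutions of a common level.

The closed face $\{\sigma^+\}$ is disjoint from the closed faces $\{\sigma^-\}$ and $(T_j)_\#K$, since its entropy is larger. By Lemma \ref{face} there is a clopen set $O$ with $\sigma^+(O)>1-s/10$ whose measure is less than $s/10$ on all these other faces. The continuous convex function
$$
b_j(\pi)=\max\bigl(r(\pi,\Gamma_{T_j}\pi_1)-\eta/2,\ |\pi_2(O)-js|-s/5\bigr)
$$
is nonpositive at every $\pi^{j,\xi}$. Apply Proposition \ref{select} to $b_j$ with $\eps=\min(\eta/2,s/5)$. On the image of the resulting code $T_j'$ we have $|\nu(O)-js|<2s/5$. So the images are disjoint.
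\end{proof}

\begin{proposition}\label{invert}
Let $T^0$ be an exact code and $\eps>0$. There are an exact code $T$ and a block code $\psi\colon A^G\to C^G$ such that $d_K(T,T^0)<\eps$ and $\mu\{(\psi Tx)_0\ne x_0\}<\eps$ for all $\mu\in K$.
\end{proposition}
\begin{proof}
It suffices to prove this with $7\eps$ in place of $\eps$. For a block code $\psi$ put
$$
e_\psi(\pi)=\pi\{y_0\ne(T^0x)_0\}+\pi\{x_0\ne(\psi y)_0\}.
$$
This is a continuous affine function on $\calJ$ with values in $[0,2]$.

We first observe that finitely many decoders can be merged. Given exact codes $T_1,\dots,T_m$ and block codes $\psi_1,\dots,\psi_m$, there are exact codes $T_j'$ and a single block code $\psi$ with
\begin{equation}\label{merge}
e_\psi(\Gamma_{T'_j}\mu)\le e_{\psi_j}(\Gamma_{T_j}\mu)+\eps\qquad\text{for all }j\text{ and }\mu\in K .
\end{equation}
Indeed, take $T_j'$ from Lemma \ref{label} with $\eta$ small enough for the functions $e_{\psi_j}$. The images are disjoint closed faces. Let $\psi$ read the index $j$ from a large window, using Lemma \ref{face}, and then apply $\psi_j$.

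Let $\xi\in K$ be ergodic. Lemma \ref{correct}, applied to $\Gamma_{T^0}\xi$, gives an isomorphism $R$ close to $T^0$ whose graph is a solution. Approximate $R^{-1}$ by a block code $\psi$, and then apply Lemma \ref{extend}. We obtain an exact $T$ with $e_\psi(\Gamma_T\xi)<\eps$.

Now let $\mu\in K$ be arbitrary. The inequality just obtained defines an open subset of $K$, and countably many such sets cover the ergodic measures. Finitely many of them cover all ergodic components of $\mu$, except for a set of measure less than $\eps$. Merge the corresponding decoders by \eqref{merge}. Let $R$ act on each ergodic component by the first $T'_j$ whose open set contains this component, and by $T_1'$ if there is none. Then $\Gamma_R\mu$ is a solution and $e_\psi(\Gamma_R\mu)<4\eps$. By Lemma \ref{extend}, there is an exact $T$ with $e_\psi(\Gamma_T\mu)<5\eps$.

These new open sets cover the whole compact set $K$. Take a finite subcover and apply \eqref{merge} again. We get one $\psi$ such that over each $\mu\in K$ there is a solution with $e_\psi<6\eps$, and these solutions have a common level. Proposition \ref{select} with $b=e_\psi-6\eps$ finishes the proof.
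\end{proof}

\section{Realization of a face as a Gibbs simplex}

The last ingredient decreases the parameter $\lambda$. It also penalizes the measures that are far from the image of $K$.

\begin{lemma}\label{shrink}
Let $T$ be exact for an admissible pair $(f,\lambda)$, let $L=T_\#K$, and let $\lambda',\eta>0$. Then there are an admissible pair $(f',\lambda')$ and a code $T'$, exact for this pair, such that $\|f'-f\|\le2\lambda$, $d_K(T,T')<\eta$, and
\begin{equation}\label{pin}
D_{f'}(\nu)\ge\lambda\,r(\nu,L)-\eta\qquad\text{for all }\nu\in\calP_G(A^G).
\end{equation}
\end{lemma}
\begin{proof}
We may assume that $\lambda\,r(\sigma^\pm,L)<\eta/2$. Indeed, take $\nu^\pm\in L$ of entropy $h_\pm$ and form $(1-s)\nu^\pm+s\sigma^\pm$ with $s$ small. Apply Lemma \ref{correct} to the product of an i.i.d.\ measure of the same entropy with this mixture. It gives nearby ergodic measures of the same entropies, which can serve as new $\sigma^\pm$.

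Choose $\kappa>0$ with $h(\sigma^-)+2\kappa\le h_-$ and $h_++2\kappa\le h(\sigma^+)$. Take $\delta<\eta/4$ from Proposition \ref{key} for the parameters $\|f\|+2\lambda$, $\kappa$, $\lambda'/2$, $\eta/2$. The function
$$
(u,\mu)\mapsto D_{f+u}\bigl((T_\#\mu+\sigma^++\sigma^-)/3\bigr),\qquad\|u\|\le\lambda,\quad\mu\in K,
$$
is convex in $u$. It is continuous and affine in $\mu$, because $h(T_\#\mu)=h(\mu)$. For each $\mu$ its infimum is $0$, by Lemma \ref{transform}. The minimax theorem gives a single $u$ with $D_{f+u}<\delta/2$ on $L\cup\{\sigma^\pm\}$.

Let $\hat L$ be the convex hull of $L\cup\{\sigma^\pm\}$, and put
$$
v(y)=-\lambda\,r\bigl(\emp(y_{B_n}),\hat L\bigr).
$$
Changing one symbol moves the empirical measure by at most $1/|B_n|$, so $\|v\|\le\lambda$. For large $n$, Lemma \ref{face} gives $\nu(v)>-\delta/2$ on $L\cup\{\sigma^\pm\}$, and Jensen's inequality gives $\nu(v)\le-\lambda\,r(\nu,\hat L)+\delta$ for all $\nu$.

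Put $f'=f+u+v$. Since $v\le0$, we have $p(f+u)-\delta\le p(f')\le p(f+u)$. Hence $D_{f'}<\delta$ on $\hat L$, and for every $\nu$
$$
D_{f'}(\nu)\ge-\delta-\nu(v)\ge\lambda\,r(\nu,\hat L)-2\delta .
$$
This implies \eqref{pin}.

Apply Proposition \ref{key} for $f'$ to i.i.d.\ measures of entropies $h_--\kappa$ and $h_++\kappa$, each coupled independently with the mixture of $\sigma^\pm$ of the same entropy. It shows that $(f',\lambda')$ is admissible. Apply it also to $\Gamma_T\xi$ for each ergodic $\xi\in K$. This gives solutions for $f'$ of level $\lambda'/2$ with $\pi\{y_0\ne(Tx)_0\}<\eta/2$. Proposition \ref{select} now yields $T'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Part (1).} This part is classical, and we recall the argument. The set $\calG(\gamma)$ is a closed face \cite[Chapter 14]{Georgii}. On it, $h\ge\min_yH(\gamma(\cdot|y))>0$.

The ratio of the conditional probabilities of two words on a cube $B$ is a product of at most $|B|$ single-site ratios. By uniform continuity of $\log\gamma$, changing the configuration outside $B$ changes this ratio by a factor $e^{o(|B|)}$. Thus $H(y_B)-H(y_B|y_{G\setminus B})=o(|B|)$ uniformly on $\calG(\gamma)$. The number $|B|h$ lies between these two entropies. So $h$ is a uniform limit of continuous functions.

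Only the uniform measure has entropy $\log|A|$. If it belongs to $\calG(\gamma)$, then $\gamma$ is constant by continuity, and there is no other Gibbs measure.

\emph{Parts (2) and (3): the initial code.} Put $f_0=0$. The pair $(0,\lambda)$ is admissible for large $\lambda$, since one can take i.i.d.\ measures of full support as $\sigma^\pm$. Proposition \ref{select} with $b=0$ gives an exact code.

If $C=A$, we choose this code near the identity. Let $\xi\in K$ be ergodic and let $s>0$ be small. Starting from $X\sim\xi$, replace the whole configuration by a fixed constant one with probability $s$. The entropy becomes $(1-s)h(\xi)$. Then replace each symbol independently, with probability $t$, by a uniform one. The resulting entropy $h_t$ is continuous in $t$. The chain rule and Fano's inequality give
$$
t(\log|A|-h_+)\le h_t-(1-s)h(\xi)\le\omega(t).
$$
Hence $h_t=h(\xi)$ for some $t\le sh_+/(\log|A|-h_+)$. This $t$ is bounded below by some $t_0>0$ independent of $\xi$, because $\omega(t)\ge sh_-$. All conditional probabilities of the output are at least $t_0/|A|$.

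For small $s$ we have thus found, over every ergodic $\xi$, a solution of level $\log(|A|/t_0)$ with $\pi\{x_0\ne y_0\}\le\eps/8$. For large $\lambda$, Proposition \ref{select} gives an exact code within $\eps/4$ of the identity.

In either case, call the chosen $\lambda$ now $\lambda_0$. By Proposition \ref{invert} we get an exact code $T_0$, within $\eps/2$ of the identity if $C=A$, and a block code $\psi_0$ satisfying \eqref{decode} below for $k=0$.

\emph{The iteration.} Suppose that $T_k$ is exact for an admissible pair $(f_k,\lambda_k)$, and that $\psi_k$ is a block code, with a window of $N_k$ sites, such that
\begin{equation}\label{decode}
\mu\{(\psi_kT_kx)_0\ne x_0\}<2^{-k}\qquad\text{for all }\mu\in K .
\end{equation}
Put $\lambda_{k+1}=2^{-k-1}\lambda_k$. Choose $\eta_k\le2^{-k}\min(\lambda_k,1/N_k)$ with $\eta_k\le\eta_{k-1}/2$, where $\eta_{-1}=\eps/4$. (If $C\ne A$, put $\eps=1$.) Lemma \ref{shrink}, followed by Proposition \ref{invert}, gives $f_{k+1}$, $T_{k+1}$ and $\psi_{k+1}$ satisfying the same conditions and
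$$
\|f_{k+1}-f_k\|\le2\lambda_k,\qquad d_K(T_k,T_{k+1})<\eta_k,\qquad D_{f_{k+1}}\ge\lambda_k\,r(\cdot,L_k)-\eta_k ,
$$
where $L_k=(T_k)_\#K$.

The codes $T_k$ converge to a regular code $T$, and $d_K(T,T_k)\le2\eta_k$. This gives (3). By \eqref{decode}, $\mu\{(\psi_kTx)_0\ne x_0\}\le3\cdot2^{-k}$ on $K$. Let $T'$ be the coordinatewise limit of $\psi_k$ where it exists, and a constant configuration elsewhere. By the Borel--Cantelli lemma, $T'\circ T=\mathrm{id}$ a.e.\ for every $\mu\in K$. So $T_\#$ is a continuous affine injection of the compact set $K$. It is therefore a homeomorphism onto its image $L$.

\emph{Identification of the image.} The functions $\nabla f_k$ converge uniformly to a continuous function $\nabla$, and $|\nabla-\nabla f_k|\le4\lambda_k$. Define $\gamma(a|y)$ to be proportional to $e^{\nabla(y;a,a_0)}$, for a fixed $a_0\in A$. Then
$$
\calG(\gamma)=\bigcap_k\calG(f_k,4\lambda_k).
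$$
For $j\ge k$ we have $L_j\subset\calG(f_j,\lambda_j)\subset\calG(f_k,4\lambda_k)$. The last set is closed, so $L\subset\calG(\gamma)$.

Conversely, let $\nu\in\calG(\gamma)$. By Lemma \ref{transform}, $\Delta_{f_{k+1},4\lambda_{k+1}}(\nu)=0$, and hence $D_{f_{k+1}}(\nu)\le4\lambda_{k+1}$. Therefore
$$
r(\nu,L)\le r(\nu,L_k)+2\eta_k\le\frac{4\lambda_{k+1}+\eta_k}{\lambda_k}+2\eta_k\longrightarrow0 .
$$
Thus $\nu\in L$, and $L=\calG(\gamma)$.
\end{proof}

\section{Affine types and coexistence of phases}

\begin{proof}[Proof of Theorem \ref{affine}]
By Downarowicz's theorem, in the zero entropy form due to Gjerde and Johansen \cite{GJ}, $\Sigma$ is the simplex of invariant measures of a binary $\Z$-subshift of zero entropy. Extending configurations constantly along the other axes gives a $\Z^d$-subshift $\mathcal Z$ with the same properties.

Functions $\mu\mapsto\mu(u)$ with $u\in C(\mathcal Z)$ are uniformly dense among continuous affine functions on $\Sigma$. Averaging $u$ over a large cube does not change this function, and brings the range of $u$ arbitrarily close to the range of its integrals. Summing a series, and then averaging once more, we find a continuous $u\colon\mathcal Z\to(0,\log|A|)$ with $H(\mu)=\mu(u)$.

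Choose probability vectors $p_t$ on $A$, continuous in $t$, such that $p_t$ has entropy $t$. Given $z\sim\mu$, sample the symbols $y_g$ independently from $p_{u(S_gz)}$. The law of $(z,y)$ depends on $\mu$ continuously, affinely and injectively, and its entropy is $\mu(u)$. These laws form a compact convex set $K$ whose extreme points are ergodic. By Choquet's theorem and uniqueness of the ergodic decomposition, $K$ is a face. Theorem \ref{main}(2) applies.
\end{proof}

Theorem \ref{main} also prescribes the dynamics of the coexisting phases. We give two examples.

\begin{example}
Take finitely many ergodic $\Z^d$-actions with entropies in $(0,\log|A|)$, repetitions allowed. Represent them by finite generators on disjoint alphabets, and let $K$ be the convex hull of the resulting measures. We obtain a specification on $A^G$ whose pure phases are, up to isomorphism, exactly the given actions.
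\end{example}

\begin{example}
Let $\mathcal Z$ be any $\Z^d$-subshift of zero entropy, and let $\nu$ be an i.i.d.\ measure with $0<h(\nu)<\log2$. The products $\mu\otimes\nu$, where $\mu$ is invariant on $\mathcal Z$, form a closed face of constant entropy. So there is a specification on $\{0,1\}^G$ whose Gibbs simplex is a copy of the simplex of $\mathcal Z$, the point $\mu$ being represented by a system isomorphic to $\mu\otimes\nu$. In this sense all the invariant states of $\mathcal Z$, and no others, survive as the long-range order of one Gibbs model.
\end{example}

\end{document}
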